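# Minimax Limits of Markov Subsampling Based on the Huber Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many subsampling methods score observations by their residuals under a pilot estimate. Markov subsampling based on the Huber criterion (HMS), due to Gong et al., favors small residuals. Its authors asked for lower bounds and for a way to use it in high dimension. We address both questions for Gaussian designs, with subsample size proportional to the dimension $d$. Under Gaussian noise, we find the exact limiting minimax risk for every sampler that acts through the residuals. It is attained by ridge regression with a possibly negative penalty, or by a bottom eigenvector. In particular, $n_0$ pilot rows and $n_{sub}$ HMS rows are together worth $\max\{n_0,\ d+n_{sub}d/n_0\}$ uniform rows. Below a sharp threshold, no estimator improves on the pilot. Above it, large gains are possible, but not through Huber regression. The sharp threshold extends to a class of heavy-tailed noises. We also construct a contaminated model in which HMS, followed by the eigenvector estimator, beats every estimator based on uniform sampling by an arbitrary factor.

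## I. Introduction

When a data set is too large to process in full, a common remedy is to fit the model on a selected subset. Selection rules fall into two groups. Some use only the covariates, as leverage sampling does [2]. Others compute a pilot estimate and inspect its residuals, as gradient-based sampling does [3]. Rules of the second kind can screen out noisy rows, but they also change the joint law of covariates and errors. It is therefore unclear how much information their output retains.

Gong et al. [1] proposed HMS, which collects rows of small Huber loss through a Metropolis–Hastings chain and then runs Huber regression on them. They gave upper bounds under the assumptions that the chain has a spectral gap and that the selected errors are conditionally centered. They left lower bounds and the high-dimensional case open.

Several lines of work bear on these questions. Sun et al. [4] and Tajdini et al. [5] proved lower bounds for heavy-tailed regression without selection. He and Portnoy [6] showed that least squares after the deletion of large pilot residuals converges no faster than the pilot. Daskalakis et al. [7] obtained rates for truncated regression when the survival probability is bounded below. Sorscher et al. [8], Kolossov et al. [9] and Dohmatob et al. [10] computed high-dimensional errors of particular learners after data selection. Without selection, Dicker [11] showed that ridge regression is asymptotically minimax over spheres, and Barbier et al. [12] found Bayes-optimal errors in generalized linear models. To our knowledge, the minimax constant after residual-dependent selection has not been determined.

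Our starting point is that the residuals say nothing about the direction of the pilot's error. Conditioning on them, as in inverse regression [13], removes the Markov dependence. For HMS, what remains is close to a covariance model with a negative spike. The spectral transition of that model [14], [15] and its optimality for detection [16] are known, and negative spikes have been used to prove hardness of sparse regression [17]. Our eigenvector step adapts the null vector method of phase retrieval [18], and our second moment argument follows [16], [19]. Negative ridge penalties arise for a different reason in [20].

This paper makes three contributions.

- We determine the limiting minimax risk of every residual-driven sampler under Gaussian noise (Theorem 1). We do the same when the pilot is a least squares fit whose rows remain available (Theorem 2).
- We show that HMS has a sharp threshold below which no estimator improves on the pilot. For heavy-tailed noise, we locate it under a correlation condition and bound the risk above it from both sides (Theorem 3).
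- We show that Huber regression cannot use the information present above the threshold (Proposition 2). With a suitable estimator, HMS can be arbitrarily better than uniform sampling (Proposition 3).

Section II fixes the model and Section III describes the estimators. Section IV contains the main results and proofs. Section V gives examples, and Section VI discusses what remains open.

## II. Notations and Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb S^{d-1}$ for the unit sphere. The variable $Z$ is standard normal with density $\phi$. Scalar functions act on vectors entrywise. Limits are taken as $d\to\infty$, and limits of random variables are in probability unless stated otherwise. Constants $c,C>0$ do not depend on $d$.

### B. Residual-Driven Subsampling

Consider the model
$$y_i=\langle x_i,\beta^*\rangle+\varepsilon_i,\qquad i=1,\dots,n,$$
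with error density $f$. Except in Theorem 2, the pilot $\beta_0$ is a given vector at a known distance $\rho>0$ from the truth:
$$\beta^*=\beta_0+\rho u,\qquad u\in\mathbb S^{d-1}.$$
Both $f$ and $\rho$ are fixed. The residuals are $r_i=y_i-\langle x_i,\beta_0\rangle=\rho z_i+\varepsilon_i$, where $z_i=\langle x_i,u\rangle$.

**Definition 1.** A sampler is *residual-driven* if its output $S\subset\{1,\dots,n\}$ is a function of $(r_1,\dots,r_n)$ and an independent random seed. It has *profile* $(\alpha,\mathcal E)\in(0,\infty)\times[0,\infty)$ if
$$\frac{|S|}{d}\to\alpha,\qquad \frac1d\sum_{i\in S}r_i^2\to\mathcal E .$$
We call $\mathcal E$ its *energy*.

An estimator receives $\beta_0$, all $n$ residuals, the seed and the rows $(x_i,y_i)_{i\in S}$. It also receives $\lceil\log d\rceil$ fresh *check rows*, which our upper bounds need only to choose a sign. The minimax risk is
$$\mathcal R_d=\inf_{\hat\beta}\ \sup_{u\in\mathbb S^{d-1}}\mathbb E\|\hat\beta-\beta^*\|^2 .$$
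Returning the pilot gives $\mathcal R_d\le\rho^2$.

**Definition 2** (HMS [1]). Let $\ell_\tau(t)=t^2/2$ for $|t|\le\tau$, and $\ell_\tau(t)=\tau|t|-\tau^2/2$ otherwise. Put $w_i=1/\ell_\tau(r_i)$. Start from a uniform row. From row $i$, propose a uniform row $j$ and accept it with probability $1\wedge(w_j/w_i)$. Stop when $n_{sub}+t_0$ distinct rows have been collected, and discard the first $t_0$.

Finally, define
$$L_r(z)=\frac{f(r-\rho z)}{\mathbb Ef(r-\rho Z)},$$
let $\tilde Z$ have density $L_0\phi$, and put
$$\theta=1-\mathbb E\tilde Z^2,\qquad B=\alpha\theta^2,\qquad q=\frac{B-1}{B-\theta}\quad(\text{for }B>1).$$
A row with zero residual has variance $1-\theta$ along $u$. For $N(0,\sigma^2)$ noise, $\theta=\rho^2/(\rho^2+\sigma^2)$, and we write $\eta=\mathcal E/(\rho^2+\sigma^2)$.

## III. Estimation after Markov Subsampling

Let $X\in\mathbb R^{m\times d}$ hold the selected and check covariates, and let $r\in\mathbb R^m$ hold their residuals. Put $A=X^\top X/d$ and $b=X^\top r/d$. The estimator depends on the energy.

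- **Ridge step.** Selection correlates the errors with the covariates. Under Gaussian noise, a ridge penalty around the pilot accounts for this. The penalty can be negative when the sampler favors small residuals.
- **Eigenvector step.** At zero energy, the selected responses nearly repeat the pilot's predictions. The selected covariates, however, have reduced variance along $u$. We estimate this direction by a bottom eigenvector.

> **Algorithm 1.**
>
> 1. If $\mathcal E>0$ and the noise is Gaussian, set
> $$\lambda_*=(1-\theta)(\theta^{-1}+\eta-\alpha).$$
> Project $(A+\lambda_*I)^{-1}b$ onto the ball of radius $2\rho$ and add it to $\beta_0$. If the matrix is singular, return $\beta_0$.
> 2. If $\mathcal E=0$ and $B\le1$, return $\beta_0$.
> 3. If $\mathcal E=0$ and $B>1$, let $v$ be a unit eigenvector for the least eigenvalue of $\sum_{i\in S}x_ix_i^\top$. Orient it so that $\sum\operatorname{sign}(r_i)\langle x_i,v\rangle\ge0$, where the sum is over the check rows. Return $\beta_0+\rho\sqrt q\,v$.

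Once $S$ is selected, the cost is that of one Gram matrix and one linear system or eigenvector.

## IV. Theoretical Assessments of HMS

Assumptions 1 and 2 hold throughout. Assumption 3 holds whenever the sampler is HMS.

**Assumption 1** (Gaussian covariates). The $x_i$ are i.i.d. $N(0,I_d)$ and independent of the i.i.d. errors.

**Assumption 2** (Errors). The density $f$ is positive, even and nonincreasing on $[0,\infty)$. It has a finite first moment, and its score $\psi=-f'/f$ is Lipschitz.

**Assumption 3** (Scale of HMS). We have $n_{sub}/d\to\alpha\in(0,\infty)$, $t_0=O(d)$, $n/d\to\infty$, and $\tau\ge\tau_0$ for a constant $\tau_0>0$.

Assumption 2 covers finite mixtures of centered Gaussians and Student-$t$ laws with more than one degree of freedom. It gives $0<\theta<1$, because $Z^2$ and $f(\rho Z)$ are negatively correlated. No spectral gap is assumed.

We need four lemmas. Lemma 1 removes the sampler, Lemma 2 describes $A$, Lemma 3 gives an equation for the posterior mean, and Lemma 4 treats zero energy.

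**Lemma 1.** *Conditionally on all residuals and the seed,*
$$X=zu^\top+GU^\top. \tag{1}$$
*Here the columns of $U$ are an orthonormal basis of $u^\perp$, and the $z_i$ are independent with densities $L_{r_i}\phi$. The matrix $G\in\mathbb R^{m\times(d-1)}$ is standard Gaussian and independent of $z$.*

*Give $u$ the uniform prior in this conditional experiment, and put $\bar u=\mathbb E[u\mid X]$. Then $\mathcal R_d=\mathbb E\,\mathcal B(r,\rho)$, where*
$$\mathcal B(r,\rho)=\rho^2(1-\mathbb E\|\bar u\|^2)=\rho^2(1-\mathbb E\langle\bar u,u\rangle) \tag{2}$$
*is the conditional Bayes risk.*

*Proof.* The residual $\rho z_i+\varepsilon_i$ is independent of $U^\top x_i$, and its law does not depend on $u$. The conditioning fixes $S$, so Bayes' formula gives (1). The posterior mean commutes with rotations. Hence the Bayes rule $\beta_0+\rho\bar u$ has constant risk and is minimax. ∎

The check rows do not change the profile, since their squared residuals sum to $O_P(\log^2d)$. Also $0\le\mathcal B\le\rho^2$. By passing to almost surely convergent subsequences, we may therefore treat $r$ as deterministic, with $m/d\to\alpha$ and $\|r\|^2/d\to\mathcal E$. Appending entries to $r$ supplies more rows, so it cannot increase $\mathcal B$.

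For $\nu>\max\{1,\sqrt\alpha\}$, define
$$\lambda(\nu)=(1-1/\nu)(\nu-\alpha).$$
This function increases from $-(\sqrt\alpha-1)_+^2$ to $\infty$. Let $W=G^\top G/d$. The Marchenko–Pastur theorem and the convergence of extreme eigenvalues [21] state that $\|W\|=O_P(1)$ and
$$\lambda_{\min}(W)\to(\sqrt\alpha-1)_+^2,\qquad \frac1d\operatorname{tr}(W+\lambda(\nu)I)^{-1}\to\frac1{\nu-1}. \tag{3}$$
The second limit is the usual equation $1/g=\lambda+\alpha/(1+g)$, parametrized by $g=1/(\nu-1)$.

**Lemma 2.** *Suppose that $\|z\|^2/d\to\zeta$.*

*(a) If $z^\top r/d\to\mu$ and $\nu>\max\{1,\sqrt\alpha,\alpha-\zeta\}$, then $\|(A+\lambda(\nu)I)^{-1}\|=O_P(1)$ and*
$$u^\top(A+\lambda(\nu)I)^{-1}b\to\frac{\mu}{\nu-\alpha+\zeta}.$$

*(b) If $\zeta=\alpha(1-\theta)$ and $B>1$, the bottom unit eigenvector $v$ of $A$ satisfies $\langle v,u\rangle^2\to q$. On $v^\perp$, every eigenvalue of $A+\lambda(\alpha\theta)I$ is at least $(\sqrt B-1)^2/\theta-o_P(1)$.*

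*Proof.* Let $Q_\lambda=I_m-G(W+\lambda I)^{-1}G^\top/d$. At $\lambda=\lambda(\nu)$, (3) gives $\|Q_\lambda\|=O_P(1)$ and
$$\frac{\operatorname{tr}Q_\lambda}m=\frac{m-(d-1)+\lambda\operatorname{tr}(W+\lambda I)^{-1}}m\to1-\frac1\nu .$$
The law of $Q_\lambda$ is orthogonally invariant. Its quadratic form at an independent uniform unit vector has conditional variance at most $2\|Q_\lambda\|^2/m$. By polarization,
$$a^\top Q_\lambda a'/d=(1-1/\nu)\,a^\top a'/d+o_P(1),\qquad a,a'\in\{z,r\}. \tag{4}$$
In the basis $(u,U)$, the Schur complement of the block $W+\lambda I$ in $A+\lambda I$ is
$$F(\lambda)=\lambda+z^\top Q_\lambda z/d\ \to\ (1-1/\nu)(\nu-\alpha+\zeta). \tag{5}$$

In (a), this limit is positive. Block inversion bounds the inverse and gives
$$u^\top(A+\lambda I)^{-1}b=\frac{z^\top Q_\lambda r}{d\,F(\lambda)}.$$
Now apply (4) and (5).

In (b), the limit in (5) changes sign at $\nu=\alpha\theta>\sqrt\alpha>1$. Thus, with probability tending to one, $F$ has a zero $\lambda_d$, and $\lambda_d\to\lambda(\alpha\theta)$. The matrix $A+\lambda_dI$ is positive semidefinite, with kernel spanned by $(1,-(W+\lambda_dI)^{-1}G^\top z/d)$. Hence $\langle v,u\rangle^2=1/F'(\lambda_d)$.

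Since $F$ is concave on $(-\lambda_{\min}(W),\infty)$, we may differentiate the limit (5). Using $\lambda'(\nu)=1-\alpha/\nu^2$,
$$F'(\lambda_d)\to\frac{1-\theta/B}{1-1/B}=\frac1q .$$
By interlacing, the other eigenvalues of $A$ are at least $\lambda_{\min}(W)$. Finally, $(\sqrt\alpha-1)^2+\lambda(\alpha\theta)=(\sqrt B-1)^2/\theta$. ∎

**Lemma 3.** *Put $p=\rho\psi(r-\rho z)$ and $\Lambda=(d-1+z^\top p)/d$. Then*
$$\mathbb E[X^\top p/d-\Lambda u\mid X]=0 .$$

*Proof.* The posterior density on the sphere is proportional to $e^{\Phi(u)}$, where $\Phi(u)=\sum_i\log f(r_i-\rho\langle x_i,u\rangle)$ and $\nabla\Phi=X^\top p$. For fixed $a\in\mathbb R^d$, the tangent field $(I-uu^\top)a$ has spherical divergence $-(d-1)\langle a,u\rangle$. The divergence of $e^{\Phi(u)}(I-uu^\top)a$ integrates to zero. This is the stated identity in direction $a$. ∎

**Lemma 4.** *For real $r$, we have $\sup_zL_r(z)\le e^{C(1+r^2)}$. If $\mathcal E=0$, then:*

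*(a) $m^{-1}\sum_ih(z_i)\to\mathbb Eh(\tilde Z)$ in $L^2$, for every continuous $h$ of at most quadratic growth;*

*(b) for $B>1$, the risk of Algorithm 1 tends to $\rho^2(1-q)$.*

*Proof.* The first bound follows from $f\le f(0)$ and
$$\mathbb Ef(r-\rho Z)\ge f(1)\,\mathbb P(|r-\rho Z|\le1).$$
It gives $\mathbb Ee^{z_i^2/4}\le\sqrt2\,e^{C(1+r_i^2)}$, and hence $\mathbb Ez_i^4\le C(1+r_i^4)$. The variance of the average in (a) is therefore at most $C(m+\|r\|^4)/m^2\to0$.

By dominated convergence, $r\mapsto\int hL_r\phi$ is continuous. Thus, for every $a>0$,
$$|\mathbb Eh(z_i)-\mathbb Eh(\tilde Z)|\le a+C_ar_i^2 .$$
Averaging and letting $a\to0$ proves (a).

By (a) and Lemma 2(b), applied to the selected rows, $\langle v,u\rangle^2\to q>0$. Fix either orientation of $v$, without conditioning on the check rows. Their terms $\operatorname{sign}(r_i)\langle x_i,v\rangle$ are i.i.d. with second moment one and mean $c\langle v,u\rangle$, where $c=\mathbb E[Z\operatorname{sign}(\rho Z+\varepsilon)]>0$. Chebyshev's inequality shows that the chosen orientation has $\langle v,u\rangle\to\sqrt q$. The loss is bounded and tends to $\rho^2(1-q)$. ∎

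The next proposition contains all that we need about the HMS chain.

**Proposition 1.** *HMS is residual-driven with profile $(\alpha,0)$.*

*Proof.* The accepted moves form a Markov chain (compare [22]) with kernel
$$P(i,j)=\frac{w_i\wedge w_j}{D_i},\qquad D_i=\sum_{l=1}^n w_i\wedge w_l .$$
It is reversible with respect to $(D_i)$. Fix $0<h<\tau_0/2$ and put
$$H=\{i:|r_i|\ge h\},\qquad J=\{i:h\le|r_i|\le2h\}.$$

The residuals have a positive continuous density and a finite first moment. By the law of large numbers, with probability tending to one,
$$|J|\ge c_hn,\qquad\sum_{i=1}^n|r_i|\le Cn,\qquad\sum_{i\in H}D_i\ge cn^2\log(\tau_0/h), \tag{6}$$
where $c,C$ do not depend on $h$. For the last bound, keep the pairs with $|r_i|,|r_l|\in[h,\tau_0]$. For these pairs $w_i\wedge w_l=2/\max\{r_i^2,r_l^2\}$, and
$$\iint_{[h,\tau_0]^2}\frac{ds\,dt}{\max\{s,t\}^2}=2\Big(\log\frac{\tau_0}h-1+\frac h{\tau_0}\Big).$$

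Condition on residuals satisfying (6). Run the chain indefinitely, and let $Y_1,Y_2,\dots$ be its successive visits to $H$ after the start. For $j\in H$ and $l\in J$ we have $w_j\le4w_l$, so $P(i,j)\le4P(i,l)$ for every $i$. Sum over the state occupied just before a visit. The law of $Y_t$, given the earlier visits, then puts mass at most $4/|J|$ on each row and at least $1/(4n)$ on each row of $J$.

Let $N=2(n_{sub}+t_0)$. The expected number of repeats among $Y_1,\dots,Y_N$ is at most $4N^2/|J|=o(N)$. Hence, with probability tending to one, HMS stops by the $N$th visit to $H$. Its squared residuals, including the starting row and the burn-in, then sum to at most
$$Nh^2+O_P(1)+\sum_{t\le N}r_{Y_t}^2 .$$

The lower bound on $J$ is a Doeblin condition. It couples $(Y_t)$ to a stationary copy within a geometric time of parameter $c_h/4$. Since $\mathbb E|r_{Y_t}|\le4C/c_h$, the terms before coupling contribute $O_P(1)$.

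The stationary law of $(Y_t)$ is proportional to $D_i$ on $H$. Moreover,
$$D_ir_i^2\le nw_ir_i^2\le2n(1+|r_i|/\tau_0).$$
By (6), the stationary mean of $r_i^2$ is at most $C/\log(\tau_0/h)$. Apply Markov's inequality, let $d\to\infty$, and then let $h\to0$. ∎

**Remark 1.** If repeated visits count toward $n_{sub}+t_0$, HMS stops earlier and keeps at most $n_{sub}$ distinct rows. Its energy still vanishes. Padding $r$ with zeros shows that our minimax lower bounds also hold for that version.

**Theorem 1.** *Let the noise be $N(0,\sigma^2)$. For every residual-driven sampler with profile $(\alpha,\mathcal E)$,*
$$\mathcal R_d\to\frac{\sigma^2}{\nu-1},$$
*where $\nu$ is the largest root of*
$$(\nu-\theta^{-1})(\nu-\alpha\theta)=(1-\theta)\eta\nu. \tag{7}$$
*Algorithm 1 attains this limit. For HMS, $\nu=\max\{\theta^{-1},\alpha\theta\}$.*

*Proof.* Rescale so that $\rho^2=\theta$ and $\sigma^2=1-\theta$. Then $z_i\sim N(\rho r_i,\sigma^2)$ in Lemma 1. Consequently, in $L^2$,
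$$z^\top r/d\to\rho\eta,\qquad\|z\|^2/d\to\zeta:=\theta\eta+(1-\theta)\alpha. \tag{8}$$

First let $\eta>0$. In Lemma 3 we have $p=\rho(r-\rho z)/\sigma^2$. Thus $X^\top p/d=\rho(b-\rho Au)/\sigma^2$, and (8) gives $\Lambda\to1+\theta(\eta-\alpha)$ in $L^2$. The lemma and Jensen's inequality yield
$$\mathbb E\|b-(A+\lambda_*I)\rho\bar u\|^2\to0. \tag{9}$$

The largest root of (7) satisfies
$$\nu>\max\{\theta^{-1},\alpha\theta\}\ge\max\{1,\sqrt\alpha,\alpha-\zeta\}.$$
Dividing (7) by $\nu$ gives
$$\nu+\alpha/\nu=\theta^{-1}+\alpha\theta+(1-\theta)\eta, \tag{10}$$
which says that $\lambda(\nu)=\lambda_*$. Lemma 2(a) and (9) now give
$$\|(A+\lambda_*I)^{-1}b-\rho\bar u\|\to0,\qquad\langle\bar u,u\rangle\to\frac{\eta}{\nu-\alpha\theta+\theta\eta}.$$

By (7),
$$(\nu\theta-1)(\nu-\alpha\theta+\theta\eta)=\theta\eta(\nu-1).$$
Bounded convergence in (2) therefore gives
$$\mathcal B(r,\rho)\to\theta-\frac{\nu\theta-1}{\nu-1}=\frac{\sigma^2}{\nu-1}.$$
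The projected ridge correction is bounded and differs from $\rho\bar u$ by $o_P(1)$. It has the same limiting risk.

Now let $\eta=0$. For the lower bound, append $\lfloor ad\rfloor$ residuals equal to one. The case just proved applies with $(\alpha,\eta)$ replaced by $(\alpha+a,a)$. Let $a\to0$ and use continuity of the largest root.

For the upper bound, if $B\le1$, the pilot has risk $\rho^2=\sigma^2/(\theta^{-1}-1)$. If $B>1$, Lemma 4(b) gives the risk $\rho^2(1-q)=\sigma^2/(\alpha\theta-1)$. Proposition 1 places HMS in the case $\eta=0$. ∎

**Remark 2.** Least squares on $N$ uniform rows has risk $\sigma^2d/(N-d-1)$, so $\nu d$ is an effective sample size. Uniform sampling has $\eta=\alpha$ and $\lambda_*=\sigma^2/\rho^2$, which recovers the limit in [11]. By (10), $\nu$ increases with $\eta$. Under Gaussian noise, HMS is thus asymptotically as poor as any residual-driven sampler of its size.

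We next compute the pilot by least squares, as in [1], and let the estimator reuse the pilot rows. The parameter is now unrestricted.

**Theorem 2.** *Let the noise be $N(0,\sigma^2)$. Let $\beta_0$ be the least squares fit on $n_0$ separate rows, with $n_0/d\to\alpha_0\in(1,\infty)$, and give these rows to the estimator. For a residual-driven sampler with profile $(\alpha,\mathcal E)$, put $\eta=(1-1/\alpha_0)\mathcal E/\sigma^2$. Then*
$$\inf_{\hat\beta}\sup_{\beta^*\in\mathbb R^d}\mathbb E\|\hat\beta-\beta^*\|^2\to\frac{\sigma^2}{\nu-1},$$
*where $\nu$ is the largest root of*
$$(\nu-\alpha_0)\Big(\nu-1-\frac\alpha{\alpha_0}\Big)=\Big(1-\frac1{\alpha_0}\Big)\eta\nu. \tag{11}$$
*For HMS, $\nu=\max\{\alpha_0,\ 1+\alpha/\alpha_0\}$.*

*Proof.* Let $V$ be the Gram matrix of the pilot covariates. The pair $(V,\beta_0)$ is sufficient for the pilot sample. Write $\Delta=\beta^*-\beta_0=\rho_du$. Since $\Delta\mid V\sim N(0,\sigma^2V^{-1})$, the joint density of $(V,\Delta)$ is proportional to
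$$(\det V)^{(n_0-d)/2}\exp\Big\{-\tfrac12\operatorname{tr}\big[V(I+\Delta\Delta^\top/\sigma^2)\big]\Big\}.$$

Hence $u$ is uniform and independent of $\rho_d$. Given $\Delta$, the matrix $V$ is Wishart with $n_0+1$ degrees of freedom and scale
$$I-\frac{\rho_d^2}{\rho_d^2+\sigma^2}\,uu^\top .$$
By Lemma 1, this is exactly the law of the Gram matrix of $n_0+1$ rows with zero residual. That Gram matrix is sufficient for those rows. Let $\tilde r$ be $r$ padded with $n_0+1$ zeros.

Also, $\rho_d^2$ has the law of $\sigma^2\chi_d^2/\chi^2_{n_0-d+1}$, with independent numerator and denominator. It converges in $L^2$ to $\rho^2:=\sigma^2/(\alpha_0-1)$, for which $\theta=1/\alpha_0$. The limits (8) and (9) are unchanged when the true distance merely tends to $\rho$, and so is the rest of the proof of Theorem 1. Replacing $\alpha$ by $\alpha+\alpha_0$ turns (7) into (11).

For the upper bound, run Algorithm 1 with these parameters, adding $V$ to the Gram matrix. Its loss is at most $(2\rho+\rho_d)^2$, which is uniformly integrable. Its risk does not depend on $\beta^*$ and has the stated limit.

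For the lower bound, reduce the data to $(\beta_0,\mathcal T)$, where $\mathcal T$ contains $V$, $X$, the residuals and the seed. The law of $(\Delta,\mathcal T)$ does not depend on $\beta^*$. Take $\beta^*\sim N(0,M^2I)$ and truncate the loss at $K$.

As $M\to\infty$ with $d$ fixed, the total variation distance between the laws of $(\beta^*-\Delta,\Delta,\mathcal T)$ and $(\beta^*,\Delta,\mathcal T)$ tends to zero. For the truncated loss, we may thus treat $\beta_0$ as independent of $(\Delta,\mathcal T)$.

Reveal $\rho_d$, and project the estimate of $\Delta$ onto the ball of radius $\rho_d$. The truncation is then inactive when $4\rho_d^2\le K$. The minimax risk is therefore at least
$$\mathbb E\big[\mathcal B(\tilde r,\rho_d)\,\mathbf 1\{4\rho_d^2\le K\}\big].$$
Choose $K>4\rho^2$ and apply the lower bound on $\mathcal B$ from the proof of Theorem 1. ∎

**Remark 3.** The algorithm of [1] takes $n_0=n_{sub}$. The effective sample size is then $\max\{n_0,2d\}$. Once $n_{sub}\ge2d$, no estimator gains anything to first order from the HMS rows. For $\eta>0$, the optimal penalty in Theorem 2 is $(1-1/\alpha_0)(\eta-\alpha)$. It is negative exactly when the energy is below that of uniform sampling.

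We now turn to general noise. Define
$$\gamma=\operatorname{corr}\big(\tilde Z,\psi(\rho\tilde Z)\big)^{-2}-1 .$$
This measures the nonlinearity of the score at the scale of the pilot's error. It vanishes for Gaussian noise.

**Theorem 3.** *Consider HMS, or any residual-driven sampler with profile $(\alpha,0)$.*

*(a) If $B\le1$ and $\operatorname{corr}(Z^2,f(\rho Z))^2\ge2/3$, then $\mathcal R_d\to\rho^2$.*

*(b) If $B>1$, put $\mathcal R^*=\rho^2(1-\theta)/(B-\theta)<\rho^2$. Then*
$$\Big(1-\frac{\gamma}{(1-B^{-1/2})^4}\Big)\mathcal R^*\le\liminf\mathcal R_d\le\limsup\mathcal R_d\le\mathcal R^* .$$

*Proof.* (a) Let $K_r(t)=\mathbb E[L_r(Z)L_r(Z')]$, where $Z,Z'$ are jointly standard normal with correlation $t$. Let $c_j$ be the coefficients of $L_0$ in the orthonormal Hermite basis. Then $c_0=1$, $c_2^2=\theta^2/2$, and the odd coefficients vanish. The correlation condition says that $\sum_{j\ge4}c_j^2\le c_2^2/2$. Therefore
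$$1\le K_0(t)=\sum_jc_j^2t^j\le\exp\Big\{\frac{\theta^2}2\Big(t^2+\frac{t^4}2\Big)\Big\}.$$

As $r\to0$, we have $L_r\to L_0$ in $L^2(\phi)$, so $K_r\to K_0$ uniformly on $[-1,1]$. Together with the first bound of Lemma 4, this gives $\log K_r\le\log K_0+a+C_ar^2$ for every $a>0$. Since $\|r\|^2=o(d)$ and $B\le1$, uniformly in $t$,
$$\prod_iK_{r_i}(t)\le\exp\Big\{\frac d2\Big(t^2+\frac{t^4}2\Big)+o(d)\Big\}. \tag{12}$$
The inner product of two independent uniform unit vectors has density at most
$$C\sqrt d\,(1-t^2)^{(d-3)/2}\le\exp\Big\{-\frac d2\Big(t^2+\frac{t^4}2+\frac{t^6}3\Big)+o(d)\Big\}. \tag{13}$$

Let $\mathcal L_u=\prod_iL_{r_i}(\langle x_i,u\rangle)$, and let $\mathcal Z$ be its average over $u$. Draw $u'$ independently from the posterior. The triple $(u,u',X)$ has density $\mathcal L_u\mathcal L_{u'}/\mathcal Z$ with respect to two uniform vectors and a standard Gaussian matrix, all independent. Under the actual law of $X$, we have $\mathbb P(\mathcal Z\le e^{-cd})\le e^{-cd}$. Splitting on this event and using (12) and (13),
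$$\mathbb P(|\langle u,u'\rangle|>s)\le e^{-cd}+e^{cd-ds^6/6+o(d)}$$
for every $s>0$. Take $c=s^6/12$. Then $\mathbb E\|\bar u\|^2=\mathbb E\langle u,u'\rangle\to0$, and (2) proves (a).

(b) Since $\mathcal R^*=\rho^2(1-q)$, the upper bound is Lemma 4(b).

For the lower bound, put $\kappa=\theta/(1-\theta)$ and $\omega(z)=\rho\psi(\rho z)-\kappa z$. Gaussian integration by parts gives
$$\mathbb E[\tilde Z\,\rho\psi(\rho\tilde Z)]=-\mathbb E[ZL_0'(Z)]=\theta .$$
It follows that
$$\mathbb E[\tilde Z\omega(\tilde Z)]=0,\qquad\mathbb E\,\omega(\tilde Z)^2=\frac{\gamma\theta^2}{1-\theta}.$$

Since $\psi$ is odd and Lipschitz, the vector in Lemma 3 is $p=-\kappa z-\omega(z)+e$, with $\|e\|\le C\|r\|$. Lemma 4(a) gives, in $L^2$,
$$\Lambda\to1-\alpha\theta=\kappa\lambda(\alpha\theta).$$
Put $\xi=X^\top(\omega(z)-e)/d$. Up to an error tending to zero in $L^2$, Lemma 3 reads
$$\kappa\,(A+\lambda(\alpha\theta)I)\,\bar u=-\mathbb E[\xi\mid X]. \tag{14}$$
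The matrix $G$ in (1) is independent of $\omega(z)-e$. Hence
$$\mathbb E\|\xi\|^2=\frac{\mathbb E\langle z,\omega(z)-e\rangle^2+(d-1)\,\mathbb E\|\omega(z)-e\|^2}{d^2}\to\frac{\gamma B}{1-\theta}.$$

Let $v$ be the bottom eigenvector of $A$, and project (14) onto $v^\perp$. Lemma 2(b), Jensen's inequality and $\|\bar u\|\le1$ give
$$\limsup\mathbb E\|(I-vv^\top)\bar u\|^2\le\frac{\gamma B(1-\theta)}{(\sqrt B-1)^4}\le\frac{\gamma(1-q)}{(1-B^{-1/2})^4}.$$
The last step uses $1-q\ge(1-\theta)/B$. Since $v$ is a function of $X$, we also have $\mathbb E\langle\bar u,v\rangle^2\le\mathbb E\langle u,v\rangle^2\to q$. Substitute both bounds into (2). ∎

**Remark 4.** For Student-$t$ noise with $k>1$ degrees of freedom, $\psi(t)=(1+1/k)t+O(|t|^3)$. As $\rho\to0$, Taylor expansion gives
$$\theta\sim(1+1/k)\rho^2,\qquad\operatorname{corr}(Z^2,f(\rho Z))^2\to1,\qquad\gamma=O(\rho^4).$$
Thus $B=1$ is the exact threshold for every sufficiently small fixed $\rho$. When $B$ stays bounded away from one, the bounds in (b) differ by a factor $1+O(\rho^4)$. This includes the infinite-variance $t(2)$ noise used in [1].

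The gain above the threshold uses the known covariance of the design. The next result shows that estimators which ignore it cannot obtain the gain.

**Proposition 2.** *Let the noise be Gaussian and $\mathcal E=0$. Suppose that $\hat\beta=\beta_0+\hat\Delta(X,r)$, where $\hat\Delta(XT,r)=T^{-1}\hat\Delta(X,r)$ for every invertible $T$. Then, for every $\alpha$,*
$$\|\hat\beta-\beta^*\|^2\ge\rho^2-o_P(1).$$

*Proof.* By equivariance, the law of the loss does not depend on $u$, so take $u$ uniform. For a fixed unit vector $a$, the even moments of $\sqrt d\langle u,a\rangle$ are at most those of $Z$. Thus $\mathbb Ee^{d\langle u,a\rangle^2/4}\le\sqrt2$. For any unit vector $\hat v$ computed from data $Y$, the Donsker–Varadhan inequality gives
$$\mathbb E\langle u,\hat v\rangle^2\le\frac{4\,\mathrm I(u;Y)+2}d, \tag{15}$$
where $\mathrm I$ is mutual information.

Rescale so that $\rho^2+\sigma^2=1$, and let $T=I+(\sigma^{-1}-1)uu^\top$. By Lemma 1,
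$$XT=(\rho/\sigma)\,ru^\top+G',$$
with $G'$ standard Gaussian and independent of $u$. Hence $\mathrm I(u;XT)\le\rho^2\|r\|^2/(2\sigma^2)=o(d)$.

By (15), the cosine between $\hat\Delta(XT,r)$ and $u$ tends to zero, where the zero vector is assigned cosine zero. Multiplication by $T$ increases its absolute value by at most a factor $1/\sigma$. So $\hat\Delta(X,r)=T\hat\Delta(XT,r)$ is also asymptotically orthogonal to $u$, which proves the claim. ∎

**Remark 5.** For $\alpha>1$, Proposition 2 covers Huber regression, with ties broken by the smallest $\|X\hat\Delta\|$. Its limiting error is at least $\rho^2$, whereas the optimum tends to zero as $\alpha\to\infty$. The upper bounds of [1] do not apply because the selected errors are not conditionally centered. In the scaling above, Lemma 1 gives $\mathbb E[\varepsilon_ix_i\mid r_i]=\rho\sigma^2(r_i^2-1)u$.

## V. Illustrative Examples

The numbers below evaluate the limiting formulas. They are not simulations.

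### A. Sampling Pattern

Take Gaussian noise, $n_0=n_{sub}=\alpha d$ and $n/d\to\infty$. Independent sampling with probabilities proportional to $|r_i|$, capped at one, has $\eta=\alpha\,\mathbb E|Z|^3/\mathbb E|Z|=2\alpha$. The table gives $\nu$ from (11) at three ratios used in the simulations of [1].

| Sampler | $\eta/\alpha$ | $\alpha=2$ | $\alpha=10$ | $\alpha=20$ |
|---|---|---|---|---|
| Pilot alone | n/a | 2 | 10 | 20 |
| Pilot and HMS | 0 | 2 | 10 | 20 |
| Pilot and uniform sampling | 1 | 4 | 20 | 40 |
| Pilot and absolute-residual sampling | 2 | 5.24 | 29.32 | 59.33 |

### B. Phase Transition

By Theorem 2, HMS helps exactly when $\alpha>\alpha_0(\alpha_0-1)$. Within this region, a better pilot makes the final result worse. For example, let $n_{sub}=20d$. Increasing the pilot size from $2d$ to $5d$ raises the limiting minimax risk from $\sigma^2/10$ to $\sigma^2/4$, although the estimator keeps every pilot row. A less accurate pilot leaves a larger variance deficit along $u$, which is easier to find.

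### C. Heavy Contamination

HMS was designed to remove gross outliers. With the eigenvector step, it can do so very effectively.

**Proposition 3.** *Let $\rho=1$ and $0<a<1$. There is a noise law satisfying Assumption 2 for which:*

- *HMS with $2d$ rows, followed by Algorithm 1, has limiting risk at most $a$;*
- *uniform sampling with $\lceil d/a\rceil$ rows has $\liminf\mathcal R_d\ge1-a$.*

*Proof.* Take the mixture $\pi_0N(0,\sigma^2)+(1-\pi_0)N(0,M^2)$. For fixed $\sigma$ and $\pi_0>0$, we have $\theta\to1/(1+\sigma^2)$ as $M\to\infty$. Choose $\sigma$ so small that, at this limit, $2\theta^2>1$ and $(1-\theta)/(2\theta^2-\theta)<a$. Proposition 1 and Lemma 4(b) give the first claim for all large $M$.

For uniform sampling, the unselected residuals carry no information. Reveal the mixture component of every supplied row. Compare the data with the law under which the covariates are independent of the residuals and components. This gives
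$$\mathrm I(u;\text{data})\le\frac m2\Big[\pi_0\log(1+\sigma^{-2})+\log(1+M^{-2})\Big].$$
Choose $\pi_0$ small and then $M$ large, so that the right side is at most $ad/4$ for large $d$. Apply (15) with $\hat v$ in the direction of $\bar u$. Jensen's inequality gives $\limsup\mathbb E\|\bar u\|^2\le a$, and (2) finishes the proof. ∎

## VI. Discussion and Future Research

Under Gaussian design and noise, the value of a residual-driven subsample is determined by its size and its energy. HMS has zero energy. Its rows improve on the pilot only above a sharp threshold, and the improvement comes from the covariance of the selected covariates.

Three questions remain. For non-Gaussian noise above the threshold, Theorem 3 leaves a gap controlled by $\gamma$, and we have not found the exact constant. Our bound on the HMS energy decays only logarithmically in the cutoff $h$, so finite-sample corrections may matter at practical sizes. Finally, the analysis assumes a Gaussian design and one fixed pilot. Other designs, and chains that update the pilot as they run, require further work.

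## References

[1] T. Gong, Y. Dong, H. Chen, B. Dong, and C. Li, "Markov subsampling based on Huber criterion," arXiv:2112.06134, 2021.

[2] P. Ma, M. W. Mahoney, and B. Yu, "A statistical perspective on algorithmic leveraging," *J. Mach. Learn. Res.*, vol. 16, 2015.

[3] R. Zhu, "Gradient-based sampling: An adaptive importance sampling for least-squares," *NeurIPS*, 2016.

[4] Q. Sun, W.-X. Zhou, and J. Fan, "Adaptive Huber regression," *J. Amer. Statist. Assoc.*, vol. 115, 2020.

[5] A. Tajdini, J. C. H. Lee, J. Scarlett, and K. Jamieson, "Optimal linear regression without a variance," arXiv:2611.27983, 2026.

[6] X. He and S. Portnoy, "Reweighted LS estimators converge at the same rate as the initial estimator," *Ann. Statist.*, vol. 20, 1992.

[7] C. Daskalakis, D. Rohatgi, and M. Zampetakis, "Truncated linear regression in high dimensions," arXiv:2007.14539, 2020.

[8] B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli, and A. S. Morcos, "Beyond neural scaling laws: Beating power law scaling via data pruning," arXiv:2206.14486, 2022.

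[9] G. Kolossov, A. Montanari, and P. Tandon, "Towards a statistical theory of data selection under weak supervision," arXiv:2309.14563, 2023.

[10] E. Dohmatob, M. Pezeshki, and R. Askari-Hemmat, "Why less is more (sometimes): A theory of data curation," arXiv:2511.03492, 2025.

[11] L. H. Dicker, "Ridge regression and asymptotic minimax estimation over spheres of growing dimension," *Bernoulli*, vol. 22, 2016.

[12] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, vol. 116, 2019.

[13] K.-C. Li, "Sliced inverse regression for dimension reduction," *J. Amer. Statist. Assoc.*, vol. 86, 1991.

[14] J. Baik and J. W. Silverstein, "Eigenvalues of large sample covariance matrices of spiked population models," *J. Multivariate Anal.*, vol. 97, 2006.

[15] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Adv. Math.*, vol. 227, 2011.

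[16] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, vol. 46, 2018.

[17] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," arXiv:2402.14103, 2024.

[18] P. Chen, A. Fannjiang, and G.-R. Liu, "Phase retrieval by linear algebra," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[19] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, vol. 19, 2019.

[20] D. Kobak, J. Lomond, and B. Sanchez, "The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization," *J. Mach. Learn. Res.*, vol. 21, 2020.

[21] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010, chs. 3 and 5.

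[22] R. Douc and C. P. Robert, "A vanilla Rao–Blackwellization of Metropolis–Hastings algorithms," *Ann. Statist.*, vol. 39, 2011.
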